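\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\bl}{\mathbf l}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}

\title[Exact and Approximate Likelihoods]{Exact and Approximate Likelihoods for Differential Equations Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Papavasiliou and Taylor approximate the likelihood of a discretely observed rough differential equation by that of the same equation with a piecewise linear driver. We determine the accuracy of this approximation for elliptic equations driven by fractional Brownian motion with Hurst parameter $H$, observed at $N$ equidistant times. In the first part, we construct the exact likelihood for $H>\frac12$ and expand it around the approximate one. In the second part, we prove that, almost surely and uniformly in the parameter, the two log-likelihoods differ by $O(N^{1/2-H+\epsilon})$, and that the error in the convergence theorem of Papavasiliou and Taylor is $O(N^{3/2-2H+\epsilon})$. An example shows that both exponents are optimal, and that convergence can fail for $H\le\frac12$ and $H\le\frac34$ respectively.
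\end{abstract}

\maketitle

\section{Introduction}

The theory of rough paths \cite{Ly,FV} gives a pathwise meaning to differential equations with irregular drivers. Its standard example beyond semimartingales is fractional Brownian motion (fBm), the centred Gaussian process $X$ whose components are independent and satisfy
\[ X^i_0=0,\qquad \E|X^i_t-X^i_s|^2=|t-s|^{2H}. \]
For $H>\frac14$, the responses to the piecewise linear interpolations of $X$ converge, and their limit defines the solution \cite{CQ}.

Inference for such equations from discrete data is difficult because the likelihood is not explicit. For diffusions it is a product of transition densities, which can be expanded one at a time (see \cite{DF}, \cite{AS} and, recently, \cite{Ng}). For $H\neq\frac12$ there is no such factorisation. Small time expansions of the density at a single time are known \cite{BO,In}, but they do not control a joint density whose dimension grows with the sample. Methods that avoid this density include signature matching \cite{PL}, a likelihood-type estimator based on Malliavin calculus \cite{CT} and data augmentation \cite{LP}. A recent survey is \cite{ABP}.

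Papavasiliou and Taylor \cite{PT} use the log-likelihood $\ell_N$ of the equation driven by the piecewise linear interpolation of the noise. Their main result, \cite[Theorem 7.1]{PT}, states that
\begin{equation}\label{eq:PT}
\sup_\theta\big|\ell_N(y|\theta)-\ell_N(y(N)|\theta)\big|\to0,
\end{equation}
where $y$ are the data and $y(N)$ are the data that the interpolated noise would have produced. It assumes a modulus of continuity, in the $p$-variation distance, for the log-density of the increments of the driver \cite[Assumption 2(iii)]{PT}. This hypothesis is not verified there for any driver. For $p<2$ it fails for fBm, since the distance is then translation invariant and the log-density is quadratic. The later paper \cite{MPPZ} studies the convergence of the reconstructed driver.

In this paper we improve that theorem, for fBm, in two ways. First, we remove the hypothesis and find the optimal exponent in \eqref{eq:PT}. It turns out that \eqref{eq:PT} holds for all elliptic equations if and only if $H>\frac34$. Second, \eqref{eq:PT} compares the approximate likelihood only with itself. We compare it with the \emph{exact} likelihood of the data, and show that the difference of the logarithms tends to zero, almost surely and uniformly in $\theta$, for all elliptic equations if and only if $H>\frac12$. We know of no earlier approximation of this kind for the exact likelihood of a multidimensional equation with multiplicative fractional noise. Our positive results concern fBm with known $H>\frac12$ only. For $\frac14<H\le\frac12$ we prove that both statements are false in general.

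\section{Setting and Main Ideas}

We consider the equation
\begin{equation}\label{eq:main}
dY_t=a(Y_t;\theta)\,dt+b(Y_t;\theta)\,dX_t,\qquad Y_0=y_0\in\R^d,\quad t\le1,
\end{equation}
where $X$ is a $d$-dimensional fBm and $b$ is a $d\times d$ matrix with columns $b_1,\dots,b_d$.

\begin{assumption}\label{ass}
The functions $a(\cdot;\theta)$, $b(\cdot;\theta)$ and their derivatives up to order five are bounded uniformly in $\theta\in\Theta$, and $\inf_{y,\theta}|\det b(y;\theta)|>0$.
\end{assumption}

This assumption holds throughout. The set $\Theta$ is arbitrary and no regularity in $\theta$ is required, so $\Theta$ may index all coefficients obeying given bounds.

Let $\delta=1/N$, $t_k=k\delta$ and $I=\{0,\dots,N-1\}$. The exact likelihood $L^\ex_N(\cdot|\theta)$ is the continuous density of $(Y_{t_1},\dots,Y_{t_N})$. The approximate likelihood $L_N(\cdot|\theta)$ is recalled in \eqref{eq:LN}. Their logarithms are $\ell^\ex_N$ and $\ell_N$. For data generated by any $\theta_0\in\Theta$, our main result (Theorem \ref{th:main}) gives, almost surely,
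\begin{align*}
\sup_\theta|\ell^\ex_N(y|\theta)-\ell_N(y|\theta)|&=O(N^{1/2-H+\epsilon}),\\
\sup_\theta|\ell_N(y|\theta)-\ell_N(y(N)|\theta)|&=O(N^{3/2-2H+\epsilon}).
\end{align*}

The main difficulty in the first bound is the supremum. Under a wrong parameter, the data typically lie in a set of exponentially small probability. Closeness of the two laws says nothing about their densities on such a set. We need a pointwise estimate, with relative error $o(1)$, for a density in dimension $Nd$.

In section \ref{s:eu} we invert one step of the equation, for a given shape of the driver between the grid points. In section \ref{s:exact} we average over these shapes and write $L_N^\ex/L_N$ as a Gaussian expectation. The shapes for which inversion fails contribute at most $e^{-cN^{2H}}$ to the density, which is negligible even at a wrong parameter because $2H>1$. In section \ref{s:exp} we evaluate the expectation and obtain $\ell_N^\ex\approx\ell_N+m_N$ with an explicit correction $m_N$. Section \ref{s:example} contains the lower bounds. In section \ref{s:conv} we use the time reversibility of fBm to show that $m_N$ is small, and we prove the main theorem.

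Except in section \ref{s:example}, we take $H>\frac12$. Constants $c,C>0$ may change from line to line and never depend on $N$, $\theta$ or the data. We drop $\theta$ from the notation when it is fixed. Scalar matrices and kernels indexed by time act on each of the $d$ components separately.

\section{Existence and Uniqueness}\label{s:eu}

Fix $\alpha\in(\frac12,H)$. Let $\mathcal C$ be the closure, in the $\alpha$-H\"older norm $\|\cdot\|$, of the smooth paths $[0,1]\to\R^d$ starting at $0$. Let $\mathcal C_0$ be the subspace of paths ending at $0$, and put $\iota(s)=s$. Every $w\in\mathcal C$ is uniquely $v\iota+\beta$ with $v\in\R^d$ and $\beta\in\mathcal C_0$, and then $|v|\le\|w\|$ and $\|\beta\|\le2\|w\|$. Set
\[ \mu(w)=\int_0^1\beta(s)\,ds,\qquad A^{ij}(w)=\frac12\int_0^1(w^i\,dw^j-w^j\,dw^i). \]
The area $A^{ij}$ is a continuous quadratic form on $\mathcal C$, and
\begin{equation}\label{eq:area}
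A^{ij}(v\iota+\beta)=A^{ij}(\beta)+\mu^i(\beta)v^j-\mu^j(\beta)v^i .
\end{equation}

Let $F(y,\tau,v,\beta)$ be the value at time $1$ of the solution of the Young equation
\[ dz=\tau a(z)\,ds+b(z)\,d(v\iota+\beta),\qquad z_0=y. \]
We use two standard facts \cite[Chapters 10 and 11]{FV}, which hold uniformly in $y$ and $\theta$ when $\sigma=\tau+|v|+\|\beta\|\le1$. The map $F$ is $C^3$ with bounded derivatives, and it differs from its second order expansion in iterated integrals by $O(\sigma^3)$.

\begin{lemma}\label{l:inv}
There are $r_0>r_1>0$ with the following properties. If $\tau,\|\beta\|\le r_0$, then $v\mapsto F(y,\tau,v,\beta)$ is injective on $\{|v|<r_0\}$ and $c\le|\det\partial_vF|\le C$ there. If $\tau,\|\beta\|,|y'-y|\le r_1$, then $F(y,\tau,v,\beta)=y'$ has a solution $v=G(y,y',\tau,\beta)$ in this ball. The map $G$ is $C^3$ with bounded derivatives, and
\begin{equation}\label{eq:G}
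G(y,y',\tau,0)=b(y)^{-1}\big(y'-y-\tau a(y)\big)+O(|y'-y|^2+\tau^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_vF=b(y)+O(\sigma)$. So, for small $r_0$, the map $v\mapsto v-b(y)^{-1}(F-y')$ is a $\frac12$-contraction on the ball. Its value at $v=0$ is $O(r_1)$. The claims follow from the contraction principle and the implicit function theorem.
\end{proof}

Let $\Sigma_{jk}=\frac12(|j-k+1|^{2H}+|j-k-1|^{2H}-2|j-k|^{2H})$ and $\Sigma_N=(\Sigma_{jk})_{j,k\in I}$. Let $\varphi_N$ be the density of $d$ independent $\mathcal N(0,\Sigma_N)$ vectors. When $\delta$ and all increments of the data $y=(y_k)$ are at most $r_1$, we put
\begin{equation}\label{eq:LN}
\hat\xi_k=\delta^{-H}G(y_k,y_{k+1},\delta,0),\qquad
L_N(y|\theta)=\varphi_N(\hat\xi)\prod_{k\in I}\Big|\det\frac{\partial\hat\xi_k}{\partial y_{k+1}}\Big| .
\end{equation}
This is the likelihood of \cite[Section 4.1]{PT}. If the inverse problem has several solutions, \eqref{eq:LN} selects the small one.

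The effect of $\beta$ is described, to leading order, by
\[ U(y,w)=b(y)^{-1}\Big(\delta^H\sum_{i<j}[b_i,b_j](y)A^{ij}(w)+\delta\sum_j[b_j,a](y)\mu^j(w)\Big), \]
where $[V,W]=(\nabla W)V-(\nabla V)W$.

\begin{lemma}\label{l:taylor}
Let $r\in(0,r_1/4)$ be small enough, and let $\delta^H\le r$, $\delta^H|\xi|\le r$ and $\delta^H\|\beta\|\le4r$. Put $\rho=1+|\xi|+\|\beta\|$ and $U=U(y,\xi\iota+\beta)$. Then
\begin{equation}\label{eq:forward}
\delta^{-H}G\big(y,F(y,\delta,\delta^H\xi,\delta^H\beta),\delta,0\big)=\xi+U+O(\delta^{2H}\rho^3),
\end{equation}
and the remainder is $O(\delta^{1+H}\rho^2)$ if the $b_i$ commute. Moreover, the function
\[ u(y,\xi,\beta)=\delta^{-H}G\big(y,F(y,\delta,\delta^H\xi,0),\delta,\delta^H\beta\big)-\xi \]
satisfies
\begin{equation}\label{eq:u}
u=-U+O(\delta^{2H}\rho^3),\qquad \partial_\xi u=-\partial_\xi U+O(\delta^{2H}\rho^2).
\end{equation}
The constants do not depend on $r$.
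\end{lemma}

\begin{proof}
The drivers $(\tau\iota,v\iota+\beta)$ and $(\tau\iota,v\iota)$ have the same increments. Their second iterated integrals therefore differ only by the areas, and the area between $\tau\iota$ and the $j$th component is $-\tau\mu^j(\beta)$. Hence $F(y,\tau,v,\beta)-F(y,\tau,v,0)=P+O(\sigma^3)$, where
\[ P=\sum_{i<j}[b_i,b_j](y)A^{ij}(v\iota+\beta)+\tau\sum_j[b_j,a](y)\mu^j(\beta). \]
Since $\partial_{y'}G=b(y)^{-1}+O(\sigma)$ at the points involved,
\begin{align*}
G(y,F(y,\tau,v,\beta),\tau,0)-v&=b(y)^{-1}P+O(\sigma^3),\\
G(y,F(y,\tau,v,0),\tau,\beta)-v&=-b(y)^{-1}P+O(\sigma^3).
\end{align*}
These are second order Taylor expansions of $C^3$ functions of $(\tau,v,\beta)$, so the first derivatives of the remainders are $O(\sigma^2)$. If the $b_i$ commute, then $F(y,0,v,\beta)$ does not depend on $\beta$. The remainders then vanish at $\tau=0$ and are $O(\tau\sigma^2)$. It remains to rescale, using $\delta\le\delta^H$.
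\end{proof}

\section{Construction of the Exact Likelihood}\label{s:exact}

\subsection{Increments and Bridges}

Extend $X$ to a two-sided fBm and put $B_t=\delta^{-H}X_{\delta t}$, which is again an fBm. Write
\[ w_k=B_{k+\cdot}-B_k=\xi_k\iota+\beta_k,\qquad k\in\Z. \]
The Cameron--Martin space $\HH$ of $B$ has norm
\[ \|h\|_\HH^2=c_H\int|\lambda|^{2H-1}|\widehat{h'}(\lambda)|^2d\lambda=c_H'\iint\frac{|h'(s)-h'(t)|^2}{|s-t|^{2H}}\,ds\,dt . \]
For $k\in I$, let $e_k$ be the scalar path that is $0$ before $k$, is $1$ after $k+1$, and is linear in between. Let $\zeta_k\in\R^d$ collect the Paley--Wiener integrals of $e_k$ against the components of $B$. The covariance of $\zeta$ is $Q=(\langle e_j,e_k\rangle_\HH)_{j,k\in I}$. For one component,
\begin{equation}\label{eq:dual}
\E[\zeta_k\xi_j]=1_{\{j=k\}},\qquad \E[\zeta_k\beta_j]=0 .
\end{equation}
Still for one component, define the scalar paths $R_k=\E[\beta_k\xi_0]$.

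\begin{lemma}\label{l:bessel}
We have $\Sigma_N\ge c$, $Q\le C$ and $\sum_k\|R_k\|<\infty$. For $h\in\HH$,
\[ \sum_{k\in I}\big(\|\beta_k(h)\|^2+|\langle h,e_k\rangle_\HH|^2\big)\le C\|h\|_\HH^2 . \]
\end{lemma}

\begin{proof}
With $\lambda_m=\lambda+2\pi m$, the spectral density of $(\xi_k)$ on $[-\pi,\pi]$ is
\begin{equation}\label{eq:f}
f(\lambda)=c_H''|e^{i\lambda}-1|^2\sum_{m\in\Z}|\lambda_m|^{-1-2H}\asymp|\lambda|^{1-2H}.
\end{equation}
It is bounded below. The symbol of $Q$ is a multiple of $|e^{i\lambda}-1|^2\sum_m|\lambda_m|^{2H-3}$, which is bounded above. This gives $Q\le C$ and, by duality, the bound on $\langle h,e_k\rangle_\HH$.

The function $t\mapsto\E[B_t\xi_0]$ is $C^1$, and its second derivative is $O(|t|^{2H-3})$ at infinity. So $\|R_k\|\le C(1+|k|)^{2H-3}$.

Finally, $\beta_k(h)'$ is $h'$ minus its mean over $[k,k+1]$. By the fractional Sobolev--Poincar\'e inequality of order $H-\frac12$, its squared $L^{1/(1-H)}$ norm is at most $C$ times the double integral above, restricted to $[k,k+1]^2$. This norm dominates $\|\beta_k(h)\|$ by H\"older's inequality. We sum over $k$.
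\end{proof}

\subsection{A Formula for the Density}

Given data $y$, let $\hat\PP$ and $\hat\E$ refer to the Gaussian conditional law given $\xi_k=\hat\xi_k$ for $k\in I$. Put $u_k=u(y_k,\hat\xi_k,\beta_k)$ and
\[ S=-u\cdot\zeta-\tfrac12u\cdot Qu+\sum_{k\in I}\log\det(\mathrm{Id}+\partial_\xi u_k). \]

\begin{proposition}\label{p:exact}
For $N\ge C$, the vector $(Y_{t_1},\dots,Y_{t_N})$ has a continuous density $L^\ex_N$. If $\hat\xi$ is defined and $\delta^H\max_k|\hat\xi_k|\le r$, then
\[ 0\le L_N^\ex(y|\theta)-L_N(y|\theta)\,\hat\E[\chi e^S]\le e^{-cN^{2H}}. \]
Here $\chi\in[0,1]$ vanishes unless $\delta^H\max_k\|\beta_k\|\le4r$, and $\chi=1$ if $\delta^H\max_k(1+|\hat\xi_k|+\|\beta_k\|)\le c$.
\end{proposition}

Changing variables with the bridges held fixed is familiar from data augmentation for diffusions \cite{GW}, and is an instance of the stratification method \cite{DLS}. When the driver is too large on a step, we use only the noise in a short final part of that step, an idea found in \cite{FP}.

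\begin{proof}
\emph{Step 1: a partition of unity.} For $l\ge0$ put $\delta_l=2^{-l}\delta$. Let $X^{k,l}\in\mathcal C$ be the increment path of $X$ on $[t_{k+1}-\delta_l,t_{k+1}]$, reparametrised linearly by $[0,1]$. Take a continuous $\vartheta:\R_+\to[0,1]$ equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. For $\bl=(l_k)\in\{0,1,\dots\}^I$ set
\[ \chi_\bl(B)=\prod_{k\in I}\Big(\vartheta(\|X^{k,l_k}\|)\prod_{j<l_k}\big(1-\vartheta(\|X^{k,j}\|)\big)\Big). \]
Since $\|X^{k,l}\|\to0$ as $l\to\infty$, we have $\sum_\bl\chi_\bl=1$. We will show that the image of $\chi_\bl\,d\PP$ under the observation map has a continuous density $p_\bl$, and bound it.

\emph{Step 2: disintegration.} Fix $\bl$ and put $x_k=\delta_{l_k}^{-H}X^{k,l_k}(1)$. In Steps 2 and 3, let $e_k$ rise linearly from $0$ to $2^{-l_kH}$ on $[k+1-2^{-l_k},k+1]$ and be constant elsewhere, and define $\zeta$ and $Q$ accordingly. For $\bl=0$ this is the previous notation. By scaling, the diagonal entries of $Q$ do not depend on $k$ or $\bl$.

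Adding $ue=\sum_ku_ke_k$ to $B$, with $u\in\R^{Nd}$, adds $u$ to $x$. Let $\varphi_\bl$ be the density of $x$, fix any $x^0$, and put
\[ q(u)=\varphi_\bl(x^0)\exp(-u\cdot\zeta-\tfrac12u\cdot Qu). \]
For bounded continuous $\Psi$, the Cameron--Martin theorem gives
\[ \varphi_\bl(x^0+u)\,\E[\Psi(B)\,|\,x=x^0+u]=\E[\Psi(B+ue)q(u)\,|\,x=x^0]. \]
This holds for every $x^0$, because both sides are continuous in $x^0$. Integrating over $u$, we get
\begin{equation}\label{eq:dis}
\E\Psi(B)=\E\Big[\int\Psi(B+ue)q(u)\,du\,\Big|\,x=x^0\Big],
\end{equation}
and this extends to all measurable $\Psi\ge0$.

Fix $B$. The $\mathcal C_0$-parts of the paths $X^{k,l_k}$ do not change with $u$. We may suppose that their norms are at most $4r$, since otherwise $\chi_\bl(B+ue)=0$ for all $u$. Then $u\mapsto\chi_\bl(B+ue)$ is continuous, with compact support in
\[ \mathcal O=\{u:\ \delta_{l_k}^H|x^0_k+u_k|<r_0\text{ for all }k\}. \]
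The response to $B+ue$ at time $t_{k+1}$ is a function of its value at $t_k$ and of $u_k$, and $u_k$ enters only through the argument $v$ of $F$ on the final subinterval. By Lemma \ref{l:inv}, the map $u\mapsto(Y_{t_1},\dots,Y_{t_N})$ is thus a diffeomorphism of $\mathcal O$ onto an open set. Its Jacobian matrix is block triangular, with determinant at least $\prod_kc\,\delta_{l_k}^{Hd}$ in absolute value. So the image of $\chi_\bl(B+ue)q(u)\,du$ has a continuous density, bounded by
\begin{equation}\label{eq:fibre}
C^N\delta_L^{-HdN}\sup_u\chi_\bl(B+ue)q(u),\qquad L=\max_kl_k .
\end{equation}

\emph{Step 3: the terms $\bl\ne0$.} If $L\ge1$, choose $k$ with $l_k=L$ and let $\mathcal A=\{\|X^{k,L-1}\|>r/2\}$. If $L=0$, let $\mathcal A$ be the whole space. Suppose $\chi_\bl(B+ue)>0$. Then $B+(u+z)e\in\mathcal A$ for all $z$ in the cube $[-\frac12,\frac12]^{Nd}$, since for $L\geq1$ the shift by $z$ changes $X^{k,L-1}$ by at most $C\delta^H<r/2$.

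The average of $\log q(u+z)$ over this cube is $\log q(u)-\frac d{24}\tr Q\ge\log q(u)-CN$. By Jensen's inequality, the supremum in \eqref{eq:fibre} is at most
\[ e^{CN}\int1_{\mathcal A}(B+ue)q(u)\,du, \]
whose conditional expectation is $e^{CN}\PP(\mathcal A)$ by \eqref{eq:dis}. Hence $p_\bl$ exists and is continuous, by dominated convergence. For $L\ge1$, scaling and Fernique's theorem give $\PP(\mathcal A)\le C\exp(-c\delta_L^{-2H})$. As $2H>1$, for large $N$ we obtain
\[ \sum_{\bl\ne0}\sup p_\bl\le\sum_{L\ge1}(L+1)^NC^N(2^LN)^{HdN}e^{-c(2^LN)^{2H}}\le e^{-c'N^{2H}}. \]
In particular $L_N^\ex=\sum_\bl p_\bl$ is continuous.

\emph{Step 4: the term $\bl=0$.} Take $x^0=\hat\xi$. The point of $\mathcal O$ that is mapped to $y$ is given by
\[ \hat\xi_k+u_k=\delta^{-H}G(y_k,y_{k+1},\delta,\delta^H\beta_k)=\hat\xi_k+u(y_k,\hat\xi_k,\beta_k). \]
The derivative of the middle expression in $y_{k+1}$ is $(\mathrm{Id}+\partial_\xi u_k)\,\partial\hat\xi_k/\partial y_{k+1}$. So \eqref{eq:dis} gives $p_0(y)=L_N(y|\theta)\hat\E[\chi e^S]$, with
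\[ \chi=\prod_k\vartheta\big(\delta^H\|(\hat\xi_k+u_k)\iota+\beta_k\|\big) \]
if $\delta^H\max_k\|\beta_k\|\le 4r$, and $\chi=0$ otherwise. The last property of $\chi$ follows from \eqref{eq:u}.
\end{proof}

\section{Expansion of the Likelihood}\label{s:exp}

In this section the data are arbitrary and need not come from the model. Put
\[ \hat\zeta=\Sigma_N^{-1}\hat\xi,\quad \hat\beta_k=\sum_{j\in I}R_{k-j}\hat\zeta_j,\quad \hat w_k=\hat\xi_k\iota+\hat\beta_k,\quad \eta_k=\sum_{j\in I}R_{k-j}(\Sigma_N^{-1})_{jk}. \]
By \eqref{eq:dual} and Gaussian regression, $\hat\E\zeta_k=\hat\zeta_k$ and $\hat\E w_k=\hat w_k$. For each component, the covariance of $\zeta_k$ and $\beta_k$ under $\hat\PP$ is $-\eta_k$.

For a scalar path $\eta$, let $\Div_\eta U(y,w)=\sum_i\partial_tU^i(y,w+t\eta\mathbf e_i)|_{t=0}$, where $(\mathbf e_i)$ is the standard basis of $\R^d$. Define
\begin{equation}\label{eq:m}
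m_N(y|\theta)=\sum_{k\in I}\Big(U(y_k,\hat w_k)\cdot\hat\zeta_k-\Div_{\iota+\eta_k}U(y_k,\hat w_k)\Big).
\end{equation}

\begin{theorem}\label{th:det}
There are $c_0,C>0$ such that the following holds for all $N$, all $\theta$ and all data for which $\hat\xi$ is defined. If $K=1+\max_k(|\hat\xi_k|+|\hat\zeta_k|)$ satisfies $K^4N^{1-2H}\le c_0$, then
\[ \big|\ell_N^\ex(y|\theta)-\ell_N(y|\theta)-m_N(y|\theta)\big|\le CK^4N^{1-2H}. \]
\end{theorem}

\begin{proof}
Put $\varepsilon=K^4N^{1-2H}$. If $c_0$ is small, then $N$ is large and Proposition \ref{p:exact} applies.

\emph{Step 1: concentration.} Under $\hat\PP$, the vector $(\beta_k,\zeta_k)_{k\in I}$ is Gaussian in $(\mathcal C_0\times\R^d)^N$, which we equip with the $\ell^2$-sum of the norms. Conditioning shrinks the Cameron--Martin unit ball, so by Lemma \ref{l:bessel} this ball is bounded uniformly in $N$. The Gaussian concentration and Poincar\'e inequalities \cite{Bo} give
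\begin{equation}\label{eq:conc}
\hat\E e^{\Psi-\hat\E\Psi}\le e^{C\,\mathrm{Lip}(\Psi)^2},\qquad \Var\Psi\le C\hat\E\|D\Psi\|^2 .
\end{equation}
Put
\[ \rho_k=1+|\hat\xi_k|+\|\beta_k\|+|\zeta_k|,\qquad V=\Big(\sum_k\rho_k^2\Big)^{1/2},\qquad W=\Big(\sum_k\rho_k^4\Big)^{1/4}. \]
The functions $V$ and $W$ are convex and $2$-Lipschitz, and $\hat\E\rho_k^4\le CK^4$. Hence, with $M_0=C_0KN^{1/4}$ and $C_0$ large,
\begin{equation}\label{eq:tails}
\hat\E e^{cV^2}\le e^{CK^2N},\qquad \hat\PP(W>M/2)\le e^{-cM^2}\quad(M\ge M_0).
\end{equation}

\emph{Step 2: two bounds on $S$.} On $\{\chi>0\}$, \eqref{eq:u} gives $|u_k|\le Cr\rho_k$ and $|\partial_\xi u_k|\le Cr$. Thus $S\le CrV^2+CN$. Neither these constants nor those in \eqref{eq:tails} depend on $r$. We fix $r$, once and for all, so small that $|\partial_\xi u_k|\le\frac12$ and
\begin{equation}\label{eq:crude}
\hat\E[\chi e^{2S}]\le e^{CK^2N}.
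\end{equation}
Using \eqref{eq:u} again, together with $Q\le C$, we have on $\{\chi>0\}$
\begin{equation}\label{eq:S1}
S=S_1+O(\delta^{2H}W^4),\qquad S_1=\sum_k\big(U(y_k,w_k)\cdot\zeta_k-\Div_\iota U(y_k,w_k)\big).
\end{equation}
Different components are independent under $\hat\PP$, so $\hat\E U(y_k,w_k)=U(y_k,\hat w_k)$. Gaussian integration by parts then gives $\hat\E S_1=m_N$. Also $\|DS_1\|\le C\delta^HW^2$, so that $\Var S_1\le C\varepsilon$.

\emph{Step 3: Lipschitz extensions.} Let $M\ge M_0$ and $\Lambda_M=\delta^HM^2$. On the convex set $\{W\le M\}$, the function $S_1-m_N$ is $C\Lambda_M$-Lipschitz. Extend it to a function $\Psi_M$ on the whole space with the same Lipschitz constant. The variable $Z=\Psi_M-(S_1-m_N)$ has variance at most $C\Lambda_M^2$ and vanishes on $\{W\le M\}$. Therefore
\[ (\hat\E Z)^2\le\hat\PP(W>M)\big(\Var Z+(\hat\E Z)^2\big). \]
It follows that $|\hat\E\Psi_M|\le Ce^{-cM^2}\Lambda_M\le C\Lambda_M^2$. By Jensen's inequality and \eqref{eq:conc},
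\begin{equation}\label{eq:psi}
e^{-C\Lambda_M^2}\le\hat\E e^{\Psi_M}\le(\hat\E e^{2\Psi_M})^{1/2}\le e^{C\Lambda_M^2}.
\end{equation}

\emph{Step 4: conclusion.} We split $\hat\E[\chi e^{S-m_N}]$ according to the size of $W$, and use the Cauchy--Schwarz inequality with \eqref{eq:tails} in each region.

On $\{W\le M_0\}$ we have $\chi=1$, and $\Lambda_{M_0}^2=C_0^4\varepsilon$. By \eqref{eq:S1} and \eqref{eq:psi}, this region contributes
\[ e^{O(\varepsilon)}\big(\hat\E e^{\Psi_{M_0}}+O(e^{-cM_0^2})\big)=1+O(\varepsilon). \]
Next, $|m_N|\le C\delta^HNK^3\le CK^2N$. By \eqref{eq:crude}, the region $\{W>C_1K\sqrt N\}$ contributes at most $e^{-N}$ if $C_1$ is large.

The rest is covered by the shells $\{M/2<W\le M\}$ with $M=2^jM_0\le2C_1K\sqrt N$ and $j\ge1$. By \eqref{eq:S1} and \eqref{eq:psi}, such a shell contributes at most $\exp(C\delta^{2H}M^4-cM^2)$. Since $\delta^{2H}M^2\le4C_1^2\varepsilon$, this is at most $e^{-cM^2/2}$ when $c_0$ is small. Summing over the regions gives
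\[ \hat\E[\chi e^S]=e^{m_N}(1+O(\varepsilon)). \]
Finally, $\det\Sigma_N\le1$ and Lemma \ref{l:inv} give $L_Ne^{m_N}\ge e^{-CK^2N}\ge e^{-CN^{H+1/2}}$. As $H+\frac12<2H$, the additive error in Proposition \ref{p:exact} is absorbed in the relative error $O(\varepsilon)$.
\end{proof}

\section{Example: A System Containing the L\'evy Area}\label{s:example}

In this section $H\in(\frac14,1)$, $d=3$, $\Theta=[1,2]$, and the data $y$, $y(N)$ are generated with $\theta_0=1$. Given $M>0$, let $\phi$ be smooth and bounded with all its derivatives, with $\phi(x)=x$ for $|x|\le M+1$. Let $\psi(z)=\int_0^ze^{\phi(x)}dx$. We consider
\[ Y=(X^1,X^2,\psi(Z)),\qquad Z_t=\int_0^t\phi(X^1_s)\,dX^2_s+\theta X^3_t. \]
This solves \eqref{eq:main} with $a=0$ and
\[ b_1=\partial_1,\qquad b_2=\partial_2+\phi(y^1)\partial_z,\qquad b_3=\theta\partial_z,\qquad\text{where }\partial_z=\psi'(\psi^{-1}(y^3))\,\partial_3 . \]
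Assumption \ref{ass} holds. The inverse problem has a unique solution for all data, so $L_N$ extends to the density of the piecewise linear model on all of $\R^{3N}$. The exact density exists for every $H$, because $Z$ is Gaussian given $(X^1,X^2)$.

\begin{proposition}\label{p:example}
If $M$ is large, there is $c>0$ such that, for all large $N$, each of the following events has probability at least $c$:
\begin{itemize}
\item[(i)] $|\ell_N(y|1)-\ell_N(y(N)|1)|\ge cN^{3/2-2H}$;
\item[(ii)] $\max_{\theta\in\{1,2\}}|\ell^\ex_N(y|\theta)-\ell_N(y|\theta)|\ge c\min(1,N^{1/2-H})$.
\end{itemize}
\end{proposition}

\begin{proof}
By hypercontractivity and the Paley--Zygmund inequality, there is a universal $p_0>0$ such that $\PP(|V|\ge\frac12\|V\|_{L^2})\ge p_0$ for every $V$ in the sum of the Wiener chaoses of order at most three. Choose $M$ so that the event $\Omega_M$, on which $|X^1|$ and $|\int_0^\cdot X^1dX^2+X^3|$ stay below $M$ on $[0,1]$, has probability greater than $1-p_0/2$. Write $A_k=A^{12}(w_k)$. For any data,
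\[ \ell_N(y|\theta)=\log\varphi_N(\hat\xi)-N\log(\theta\delta^{3H})-\sum_{k=1}^N\phi(\psi^{-1}(y^3_k)). \]
On $\Omega_M$, the observed data give $\hat\xi_k=\big(\xi^1_k,\xi^2_k,(\xi^3_k+\delta^HA_k)/\theta\big)$.

\emph{Proof of (i).} On $\Omega_M$ we have $\psi^{-1}(y(N)^3_k)=Z_{t_k}-\delta^{2H}\sum_{j<k}A_j$. The last term tends to zero in probability, uniformly in $k$ \cite[Chapter 15]{FV}. So, on $\Omega_M$ and outside an event of vanishing probability,
\[ \ell_N(y|1)-\ell_N(y(N)|1)=-\delta^HA\cdot\Sigma_N^{-1}\xi^3-\tfrac12q-\delta^{2H}V, \]
where $q=\delta^{2H}A\cdot\Sigma_N^{-1}A$ and $V=\sum_{j\in I}(N-j)A_j$.

Formula \eqref{eq:f} holds for all $H$, and a trigonometric polynomial with $N$ terms has at least half of its $L^2$ mass outside $[-\frac1N,\frac1N]$. Thus $\|\Sigma_N^{-1}\|\le CN^{(1-2H)_+}$, and $\E q\le CN^{1-2H+(1-2H)_+}$. Given $A$, the first term is centred Gaussian with variance $q$. As $\frac14<H<1$, the first two terms are $o_\PP(N^{3/2-2H})$.

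It remains to show $\E V^2\ge cN^3$. Take $h_1,h_2\in C_c^\infty(0,1)$ with $\int h_1\,dh_2=1$, and let $\omega^i_k$ be the Paley--Wiener integral of $h_i(\cdot-k)$ against $B^i$. Then $\E[A_j\omega_k^1\omega_k^2]=1_{\{j=k\}}$. The sequences $\omega^1,\omega^2$ are independent and have bounded spectral densities, so $\E(\sum_{k\in I}\omega^1_k\omega^2_k)^2\le CN$. By Cauchy--Schwarz, $\E V^2\ge(\sum_j(N-j))^2/(CN)\ge cN^3$.

\emph{Proof of (ii) for $H\ne\frac12$.} Put $s_k=(\xi^1_{k-1}-\xi^1_{k+1})\xi^2_{k+1}$ and $T=\sum_{k=1}^{N-2}s_k\xi^3_k$. The first factor of $s_k$ has summable covariances, so $\E T^2\le CN$. For $0<t<1$ let
\[ h(t)=\frac d{dt}\E[B^1_t\xi^1_1]=H(2H-1)\int_1^2(x-t)^{2H-2}dx . \]
With $\xi^1_{-1}$ in place of $\xi^1_1$ we get $h(1-t)$. The function $h$ has constant sign and $|h|$ is strictly increasing. Hence
\[ \varkappa:=\E[s_0A_0]=\frac12\iint_{0<s<t<1}\big(h(1-s)h(t)-h(s)h(1-t)\big)\,ds\,dt>0 . \]

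Let $H>\frac12$ and $\theta=1$. Then $U(y,w)=\delta^H\phi'(y^1)A^{12}(w)\mathbf e_3$, so the divergence terms in \eqref{eq:m} vanish. On $\Omega_M$ we have $K=O_\PP(\sqrt{\log N})$, because $\Sigma_N^{-1}\le C$ and $\E\sum_k\delta^{2H}A_k^2\to0$. With $\bar A_k=\E[A_k\,|\,\xi_j,\ j\in I]$, Theorem \ref{th:det} gives on $\Omega_M$
\[ \ell^\ex_N(y|1)-\ell_N(y|1)=\delta^HV'+O_\PP(N^{1-2H}\log^2N),\qquad V'=\bar A\cdot\Sigma_N^{-1}\xi^3 . \]
Now $\E[V'T]=(N-2)\varkappa$, so $\E V'^2\ge cN$, and (ii) follows.

Let $H<\frac12$ and $\theta=1$. Let $\hat T$ be the statistic $T$ computed from $\hat\xi$, and let $\mathcal E$ be the set of data with $\hat T>\varkappa N^{1-H}/2$. By Chebyshev's inequality, $\int_{\mathcal E}L_N\le CN^{2H-1}$. Therefore
\[ \PP\big(y\in\mathcal E,\ \ell_N^\ex(y|1)-\ell_N(y|1)\le1\big)\le e\int_{\mathcal E}L_N\to0 . \]
On $\Omega_M$, however, $\hat T=T+\delta^H\sum_ks_kA_k=N^{1-H}(\varkappa+o_\PP(1))$ by the ergodic theorem. This proves (ii).

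\emph{Proof of (ii) for $H=\frac12$.} Conditioning on $(X^1,X^2)$ gives
\[ L^\ex_N(y|\theta)/L_N(y|\theta)=\prod_k\hat\E\exp(\hat\xi^3_kD_k-\tfrac12D_k^2), \]
where $\theta\sqrt\delta D_k$ is the difference between $\int_{t_k}^{t_{k+1}}\phi(X^1)dX^2$ and the same integral along the chord. For data from $\Omega_M$, we have $D_k=\sqrt\delta A_k/\theta$ outside an event of $\hat\PP$-probability at most $2e^{-2N}$. The integrand is at most $\exp(\frac12|\hat\xi_k^3|^2)$, and $\max_k|\hat\xi_k|=O_\PP(\sqrt{\log N})$, so this event is negligible.

The area of a planar Brownian bridge and the means of its two components are centred and uncorrelated. They have variance $\frac1{12}$ and exponential moments. So \eqref{eq:area}, Taylor's formula and the law of large numbers give, in probability on $\Omega_M$,
\[ \ell^\ex_N-\ell_N=\frac\delta{24\theta^2}\sum_k(|\hat\xi^3_k|^2-1)(1+|\xi^1_k|^2+|\xi^2_k|^2)+o_\PP(1)\to\frac{1-\theta^2}{8\theta^4}. \]
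The limit is not zero at $\theta=2$.
\end{proof}

\section{Convergence of the Approximate Likelihood}\label{s:conv}

We return to the general model. Fix $\theta_0\in\Theta$ and let $y_k=Y_{t_k}$, where $Y$ solves \eqref{eq:main} with parameter $\theta_0$. Let $y(N)_k$ be the value at $t_k$ of the response to the piecewise linear interpolation $\pi_NX$, with the same parameter. Almost surely, for large $N$, the likelihoods below are defined for all $\theta$.

\begin{theorem}\label{th:main}
Let $H\in(\frac12,1)$ and let Assumption \ref{ass} hold. Almost surely, for every $\epsilon>0$,
\begin{align}
\sup_{\theta\in\Theta}\big|\ell_N^\ex(y|\theta)-\ell_N(y|\theta)\big|&=O(N^{1/2-H+\epsilon}),\label{eq:A}\\
\sup_{\theta\in\Theta}\big|\ell_N^\ex(y|\theta)-\ell_N(y|\theta)-m_N(y|\theta)\big|&=O(N^{1-2H+\epsilon}),\label{eq:B}\\
\sup_{\theta\in\Theta}\big|\ell_N(y|\theta)-\ell_N(y(N)|\theta)\big|&=O(N^{3/2-2H+\epsilon}).\label{eq:C}
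\end{align}
If the columns of $b(\cdot;\theta_0)$ commute, in particular if $d=1$, the bound in \eqref{eq:C} improves to $O(N^{1/2-H+\epsilon})$.
\end{theorem}

By Proposition \ref{p:example}, the exponents in \eqref{eq:A} and \eqref{eq:C} cannot be lowered, and the left-hand sides need not tend to zero for $H\le\frac12$ and $H\le\frac34$ respectively. Since \eqref{eq:A} is uniform over the whole parameter set, it applies to procedures defined by the exact likelihood.

\begin{corollary}\label{cor}
Under the same assumptions, the following hold almost surely, for every $\epsilon>0$.
\begin{itemize}
\item[(i)] The density of the exact posterior with respect to the approximate posterior is $1+O(N^{1/2-H+\epsilon})$. This is uniform over $\Theta$ and over all priors for which the likelihoods are measurable.
\item[(ii)] If $\hat\theta_N$ maximises $\ell^\ex_N(y|\cdot)$ or $\ell_N(y|\cdot)$, then
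\[ \int_0^1\big|bb^\top(Y_t;\hat\theta_N)-bb^\top(Y_t;\theta_0)\big|^2dt=O(N^{-1/2+\epsilon}). \]
\end{itemize}
\end{corollary}

We first fix some notation. We write $Z_N\prec a_N$, or $Z_N=O_\prec(a_N)$, if almost surely, for every $\epsilon>0$, we have $|Z_N|\le N^\epsilon a_N$ for all large $N$, uniformly in $\theta$ and in all indices. By the Borel--Cantelli lemma, this holds for polynomially many variables whose $L^q$ norms are $O(a_N)$ for every $q$. In particular $\|w_k\|\prec1$. Since $X$ and $Y$ are H\"older continuous of every order below $H$, for $0\le p<q\le N$ we have
\[ \sum_{k=p}^{q-1}\xi_k\prec(q-p)^H,\qquad y_q-y_p\prec\delta^H(q-p)^H. \]

We will use the discrete Young inequality. If $|g_q-g_p|\le(q-p)^s$ and $|\sum_{k=p}^{q-1}x_k|\le(q-p)^t$ for all $p<q$, with $s+t>1$, then
\begin{equation}\label{eq:young}
\Big|\sum_{k=p}^{q-1}(g_k-g_p)x_k\Big|+\Big|\sum_{k=p}^{q-1}(g_k-g_q)x_k\Big|\le C(q-p)^{s+t}.
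\end{equation}
Its use for sums with random weights follows \cite{HLN,LT}. Put
\[ g_k=b(y_k;\theta)^{-1}b(y_k;\theta_0),\qquad v_k=b(y_k;\theta)^{-1}\big(a(y_k;\theta_0)-a(y_k;\theta)\big). \]
From \eqref{eq:G}, \eqref{eq:young} and the inequality $\delta^{1-H}n\le n^H$ for $n\le N$, we get
\begin{equation}\label{eq:xi}
\hat\xi_k=g_k\xi_k+\delta^{1-H}v_k+O_\prec(\delta^H),\qquad \sum_{k=p}^{q-1}\hat\xi_k\prec(q-p)^H .
\end{equation}

Normalise $f$ so that its Fourier coefficients are $\Sigma_{k0}$. Let $\gamma_k$ be the Fourier coefficients of $1/f$, and let $\kappa=R*\gamma$, a sequence of scalar paths. Sequences on $I$ are extended to $\Z$ by zero.

The proof needs three lemmas. The first two replace $\Sigma_N^{-1}$ by convolution with $\gamma$. The third provides the cancellations.

\begin{lemma}\label{l:kernel}
Both $\sigma=\gamma$ and $\sigma=\kappa$ satisfy
\begin{equation}\label{eq:kernel}
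\sum_k\sigma_k=0,\qquad\|\sigma_k\|\le C(1+|k|)^{-2H},\qquad\|\sigma_{k+1}-\sigma_k\|\le C(1+|k|)^{-2H-1}.
\end{equation}
Moreover $\mu(\kappa_0)=0$, and for $z$ supported in $I$,
\begin{equation}\label{eq:section}
|\Sigma_N^{-1}z-\gamma*z|_{\ell^2(\Z)}\le C|\gamma*z|_{\ell^{1/H}(\Z\setminus I)} .
\end{equation}
\end{lemma}

\begin{proof}
By the spectral representation of fBm, the symbol of $\kappa$ at $\lambda$ is the path
\[ s\mapsto\frac{\sum_m\big(e^{i\lambda_ms}-1-s(e^{i\lambda}-1)\big)|\lambda_m|^{-1-2H}}{(e^{i\lambda}-1)\sum_m|\lambda_m|^{-1-2H}} . \]
Consider the $j$th derivative in $\lambda$ of the numerator, in the norm of $C^1[0,1]$. The term $m=0$ is $O(|\lambda|^{1-2H-j})$ and the others are $O(|m|^{-2H})$. The denominator is of exact order $|\lambda|^{-2H}$, with derivatives $O(|\lambda|^{-2H-j})$. So this symbol, like $1/f$, is periodic and smooth away from $2\pi\Z$, and its $j$th derivative is $O(|\lambda|^{2H-1-j})$ on $[-\pi,\pi]$.

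Both symbols vanish at $0$, which is the first claim in \eqref{eq:kernel}. For the second, cut off smoothly at $|\lambda|\asymp1/|k|$ and integrate the outer part by parts three times. For the third, do the same after multiplying by $e^{i\lambda}-1$.

The process $B_1-B_{1-t}$ is an fBm, with increments $\xi_{-k}$ and bridges $-\beta_{-k}(1-\cdot)$. Hence $\mu(R_k)$ is odd in $k$. As $\gamma$ is even, $\mu(\kappa_0)=0$.

Finally, let $|x|_\Sigma^2=\sum_{j,k\in\Z}\Sigma_{jk}x_jx_k$. Then $c|x|_{\ell^2}\le|x|_\Sigma\le C|x|_{\ell^{1/H}}$, by $f\ge c$ and the discrete Hardy--Littlewood--Sobolev inequality. Both $\Sigma(\gamma*z)$ and $\Sigma(\Sigma_N^{-1}z)$ equal $z$ on $I$. So $\Sigma_N^{-1}z$ is the $|\cdot|_\Sigma$-orthogonal projection of $\gamma*z$ onto the sequences supported in $I$. It is therefore at least as close to $\gamma*z$ as $1_I(\gamma*z)$ is, which gives \eqref{eq:section}.
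\end{proof}

Using all the increments $(\xi_k)_{k\in\Z}$, define the stationary sequences
\[ \zeta^*=\gamma*\xi,\qquad \beta^*=\kappa*\xi,\qquad w^*_k=\xi_k\iota+\beta_k^*. \]
They are $O_\prec(1)$ on $I$. For one component, $\E[\zeta_k^*\xi_j]=1_{\{j=k\}}$ and $\E[\beta_k^*\xi_j]=R_{k-j}$. Hence $w^*_k=\E[w_k\,|\,\xi_j,\ j\in\Z]$.

\begin{lemma}\label{l:freeze}
We have
\[ \sum_{k\in I}\Big(|\hat\zeta_k-g_k\zeta^*_k|^2+\|\hat w_k-g_kw^*_k-\delta^{1-H}v_k\iota\|^2+\|\eta_k-\kappa_0\|^2\Big)\prec1 . \]
In particular $K\prec1$.
\end{lemma}

\begin{proof}
For $k\in I$, let $n_k\le N$ be the distance from $k$ to $\Z\setminus I$. Note that $\sum_kn_k^{-2H}\le C$. For $\sigma\in\{\gamma,\kappa\}$, \eqref{eq:xi} gives
\[ (\sigma*\hat\xi)_k-g_k(\sigma*\xi)_k=\sum_{j\in I}\sigma_{k-j}(g_j-g_k)\xi_j-g_k\sum_{j\notin I}\sigma_{k-j}\xi_j+\delta^{1-H}\sum_{j\in I}\sigma_{k-j}v_j+O_\prec(\delta^H). \]
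We show that each term is $O_\prec(n_k^{-H})$.

By \eqref{eq:young}, the sum of $(g_j-g_k)\xi_j$ over $n$ consecutive indices next to $k$ is $O_\prec(\delta^Hn^{2H})$. Summation by parts and \eqref{eq:kernel} then bound the first term by $O_\prec(\delta^H\log N)$. In the second term, summation by parts bounds every $L^q$ norm of the sum by $C_q\sum_{n\ge n_k}n^{-2H-1}n^H\le C_qn_k^{-H}$. In the third term, since $\sum_j\sigma_j=0$,
\[ \sum_{j\in I}\sigma_{k-j}v_j=\sum_{j\in I}\sigma_{k-j}(v_j-v_k)-v_k\sum_{j\notin I}\sigma_{k-j}\prec\delta^HN^{1-H}+n_k^{1-2H}\le2n_k^{1-2H}, \]
and $\delta^{1-H}\le n_k^{H-1}$. Thus
\begin{equation}\label{eq:inside}
\sum_{k\in I}\|(\sigma*\hat\xi)_k-g_k(\sigma*\xi)_k\|^2\prec1 .
\end{equation}

Now let $k\notin I$ be at distance $n$ from $I$. Summation by parts and \eqref{eq:xi} give
\[ (\gamma*\hat\xi)_k\prec\sum_{j\le N}(n+j)^{-2H-1}j^H+(n+N)^{-2H}N^H\le C\min(n^{-H},N^Hn^{-2H}). \]
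The $\ell^{1/H}$ norm of the right-hand side is $O(\log N)$. So \eqref{eq:section} gives $|\hat\zeta-\gamma*\hat\xi|_{\ell^2(\Z)}\prec1$. Convolving with the summable sequence $R$ gives $\sum_{k\in I}\|\hat\beta_k-(\kappa*\hat\xi)_k\|^2\prec1$. Together with \eqref{eq:inside} and \eqref{eq:xi}, this bounds the first two terms of the statement.

For the last term, apply \eqref{eq:section} to $z=1_{\{k\}}$. The right-hand side is at most $Cn_k^{-H}$. Convolving with $R$ and evaluating at $k$ gives $\|\eta_k-\kappa_0\|\le Cn_k^{-H}$.
\end{proof}

\begin{lemma}\label{l:sums}
Let $\Xi_k$ be a fixed continuous linear functional of $\beta_k$, or one of
\[ A^{ij}(w_k),\qquad \zeta_k^{*l}\mu^j(w_k),\qquad \zeta_k^{*l}A^{ij}(w_k), \]
or any of these with $(\beta_k^*,w^*_k)$ in place of $(\beta_k,w_k)$. Then, uniformly over $\psi$ in a bounded subset of $C^1_b(\R^d)$,
\[ \sum_{k=p}^{q-1}\psi(y_k)\Xi_k\prec(q-p)^{1/2},\qquad 0\le p<q\le N. \]
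\end{lemma}

\begin{proof}
It suffices to show that $T=\sum_{k=p}^{q-1}\Xi_k$ satisfies $\E T^2\le C(q-p)$. Indeed, hypercontractivity then gives $T\prec(q-p)^{1/2}$, and \eqref{eq:young} inserts the weights because $H+\frac12>1$. The variables built from $w^*_k$ are the conditional expectations, given $(\xi_j)_{j\in\Z}$, of those built from $w_k$. So we only need to treat the latter.

Write $\mu_k=\mu(w_k)=\int_0^1(\frac12-s)\,dB_{k+s}$. For one component,
\[ \E[\mu_k\mu_0]=O((1+|k|)^{2H-4}),\qquad\E[\zeta^*_k\zeta^*_0]=\gamma_k,\qquad\E[\mu_k\zeta^*_0]=\mu(\kappa_k). \]
These sequences are summable, and the last one vanishes at $k=0$. Hence $\zeta_k^{*l}\mu_k^j$ is centred and, by Wick's formula, has summable covariances. The other variables $\Xi_k$ are centred by parity or by independence of the components.

View $\Xi_k$ as a polynomial in $(\xi_k,\beta_k,\zeta_k^*)$. The Gaussian Poincar\'e inequality, Lemma \ref{l:bessel} and the summability of $\gamma$ give
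\[ \E T^2\le C\sum_k\E\big(\|\partial_\beta\Xi_k\|^2+|\partial_{\zeta^*}\Xi_k|^2\big)+C\sum_{k,k'}\Sigma_{kk'}\E[\partial_\xi\Xi_k\cdot\partial_\xi\Xi_{k'}]. \]
By \eqref{eq:area}, each component of $\partial_\xi\Xi_k$ is $0$, $\pm\mu^j_k$ or $\pm\zeta^{*l}_k\mu^j_k$. So both sums are $O(q-p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Proof of \eqref{eq:A} and \eqref{eq:B}.} Since $K\prec1$, Theorem \ref{th:det} gives \eqref{eq:B}. For \eqref{eq:A} we must show that $m_N\prec\delta^HN^{1/2}$.

The summands in \eqref{eq:m} are polynomials in $(\hat w_k,\hat\zeta_k,\eta_k)$ with coefficients $O(\delta^H)$. By Lemma \ref{l:freeze} and Cauchy--Schwarz, up to $O_\prec(\delta^HN^{1/2})$ we may replace $m_N$ by
\[ \sum_k\Big(U(y_k,\tilde w_k)\cdot g_k\zeta_k^*-\Div_{\iota+\kappa_0}U(y_k,\tilde w_k)\Big),\qquad\tilde w_k=g_kw^*_k+\delta^{1-H}v_k\iota . \]
By \eqref{eq:area}, the first term is a linear combination of the variables $\zeta_k^{*l}A^{ij}(w^*_k)$ and $\zeta_k^{*l}\mu^j(w^*_k)$. The map $w\mapsto\Div_{\iota+\kappa_0}U(y,w)$ is affine, and it vanishes on linear paths by \eqref{eq:area} and $\mu(\kappa_0)=0$. So the second term is a linear combination of finitely many fixed linear functionals of $\beta^*_k$. In both cases the coefficients have the form $\delta^H\psi(y_k)$, with $\psi$ bounded in $C^1_b$ uniformly in $\theta$ and $N$. Lemma \ref{l:sums} now gives \eqref{eq:A}.

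\emph{The distance between the two data sets.} Let $\nu=1$ if the columns of $b(\cdot;\theta_0)$ commute, and $\nu=H$ otherwise. We claim that
\begin{equation}\label{eq:WZ}
\Delta:=\max_k|y_k-y(N)_k|\prec\delta^{H+\nu-1/2}.
\end{equation}
These exponents are known for trapezoidal and Crank--Nicolson schemes \cite{NTU,HLN}. We include a proof of the form that we need.

Let $x_k$ and $U_k^0$ be $\hat\xi_k$ and $U(y_k,w_k)$ computed with $\theta=\theta_0$. By \eqref{eq:forward},
\begin{equation}\label{eq:x}
x_k-\xi_k=U^0_k+O_\prec(\delta^{H+\nu}).
\end{equation}
Lemma \ref{l:sums} and $\delta^HN^{1/2}\le1$ give $\sum_{k=p}^{q-1}(x_k-\xi_k)\prec\delta^\nu(q-p)^{1/2}$. Let $D$ be the piecewise linear path with increments $\delta^H(x_k-\xi_k)$. Its $\frac12$-H\"older norm is $O_\prec(\delta^{H+\nu-1/2})$. Its $\alpha$-H\"older norm is $O_\prec(\delta^{H+\nu-\alpha})$, which tends to zero.

For $s\in[0,1]$, let $Y^s$ be the response to $\pi_NX+sD$, and let $J^s$ be its derivative with respect to the initial point. On the grid, $Y^0=y(N)$ and $Y^1=y$. Almost surely, these drivers are bounded in $\alpha$-H\"older norm, uniformly in $s$ and in large $N$. Hence so are $Y^s$, $J^s$ and $(J^s)^{-1}$. Now
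\[ \partial_sY^s_t=J^s_t\int_0^t(J^s_\tau)^{-1}b(Y^s_\tau;\theta_0)\,dD_\tau, \]
and Young's inequality with $\alpha+\frac12>1$ proves \eqref{eq:WZ}.

\emph{Proof of \eqref{eq:C}.} Put
\[ \Gamma(y,x)=\delta^{-H}G_\theta\big(y,F_{\theta_0}(y,\delta,\delta^Hx,0),\delta,0\big). \]
The increments reconstructed from $y$ and from $y(N)$ are $\hat\xi_k=\Gamma(y_k,x_k)$ and $\Gamma(y(N)_k,\xi_k)$. Call their difference $z_k$. The function $G_\theta(y,F_{\theta_0}(y,\tau,v,0),\tau,0)$ has bounded second derivatives and vanishes at $\tau=0$, $v=0$. Therefore
\[ \partial_y\Gamma=O(1+|x|),\qquad\partial_x\Gamma=b(y;\theta)^{-1}b(y;\theta_0)+O(\delta^H(1+|x|)). \]
With \eqref{eq:x}, this gives $z_k=g_kU_k^0+O_\prec(\Delta+\delta^{2H})$. In particular $z_k\prec\delta^H$. Since $\log|\det\partial_{y'}G|$ is Lipschitz,
\[ \ell_N(y|\theta)-\ell_N(y(N)|\theta)=-z\cdot\hat\zeta+\tfrac12z\cdot\Sigma_N^{-1}z+O(N\Delta). \]
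The quadratic term is $O_\prec(N^{1-2H})$. By Lemmas \ref{l:freeze} and \ref{l:sums},
\[ z\cdot\hat\zeta=\sum_kg_kU_k^0\cdot g_k\zeta_k^*+O_\prec(N^{1/2-H}+N\Delta)\prec N^{1/2-H}+N\Delta . \]
By \eqref{eq:WZ}, the total is $O_\prec(N^{3/2-H-\nu})$. This proves \eqref{eq:C} and its improvement in the commuting case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The logarithm of the density in (i) is bounded by twice the left-hand side of \eqref{eq:A}.

For (ii), the sequences $\zeta^{*j}_k$ and $\xi^i_k\zeta_k^{*j}-1_{\{i=j\}}$ are centred and have summable covariances, so the conclusion of Lemma \ref{l:sums} holds for them too. With \eqref{eq:xi} and Lemma \ref{l:freeze}, this gives
\[ \hat\xi\cdot\hat\zeta=\sum_k\tr(g_kg_k^\top)+O_\prec(N^{1/2}). \]
Also $\partial_{y'}G=b(y_k;\theta)^{-1}+O_\prec(\delta^H)$ at the data. Hence
\[ \ell_N(y|\theta_0)-\ell_N(y|\theta)=\frac12\sum_k\big(\tr(g_kg_k^\top)-d-\log\det(g_kg_k^\top)\big)+O_\prec(N^{1/2}), \]
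and by \eqref{eq:A} the same holds for $\ell^\ex_N$. The $k$th summand is at least $c|bb^\top(y_k;\theta)-bb^\top(y_k;\theta_0)|^2$, and the left-hand side is not positive at $\theta=\hat\theta_N$. We divide by $N$ and replace the Riemann sum by the integral, at a cost $O_\prec(\delta^H)$.
\end{proof}

\end{document}
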